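\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\as}{\alpha_{\rm s}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the number of solutions of irreducible\\
random constraint satisfaction problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
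Let $Z(F)$ be the number of solutions of a random formula $F$ with $n$
variables over a finite domain and $\alpha n$ hard constraints of fixed arity.
Assume that the constraints are \emph{irreducible}, a finite condition that
holds for every Boolean problem without a constant solution and for
homomorphisms to every connected graph. We show that, for all but countably
many $\alpha$ below the satisfiability threshold, $(1/n)\log Z(F)$ conditioned
on satisfiability converges in probability to a constant, the zero temperature
limit of the free energy. No convexity, symmetry or balance is assumed.

It follows that for \emph{every} finite weighted graph $H$, with zero edge
weights allowed, the normalized logarithm of the number of homomorphisms from a
sparse Erd\H{o}s--R\'enyi graph to $H$ converges in distribution, outside a
countable set of densities. If $H$ is disconnected, the limit can be random.

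The proof uses the Park--Pham theorem on expectation thresholds to turn
approximate solutions into exact ones, and a planted model to compare systems
of different sizes.
\end{abstract}

\section{Introduction and main results}

Predictions about the solution space of a random constraint satisfaction
problem (CSP) start from the premise that this space has a well defined size on
the exponential scale. Write $Z(F)$ for the number of solutions of a random
formula $F=F(n,\alpha)$ with $n$ variables and $\alpha n$ clauses. The premise
is that, in the satisfiable phase, some constant $\phi=\phi(\alpha)$ satisfies
\begin{equation}\label{eq:conj}
\lim_{n\to\infty}\pp\big\{e^{n(\phi-\delta)}\le Z(F)\le e^{n(\phi+\delta)}
\,\big|\,Z(F)>0\big\}=1\qquad\text{for all }\delta>0 .
\end{equation}
Abbe and Montanari \cite{AM} proved this for Boolean problems, outside a
countable set of densities, under four assumptions. The clause distribution has
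to satisfy a convexity condition, balanced assignments have to dominate, no
constant assignment may satisfy all clause types, and the probability of
unsatisfiability has to be $O(1/(\log n)^{1+\e})$.

The last assumption has since been dealt with for particular models. Carenini's
bound on the scaling window \cite{Car} meets the criterion of \cite{AM} for
$k$-SAT, and Zakharov \cite{Zak} obtained limiting thresholds for $k$-NAE-SAT
and hypergraph $2$-coloring. Explicit values of $\phi$ are known in replica
symmetric regimes, see for instance \cite{CKM,CCG,Cond}. At arbitrary densities,
however, the existence of limits on sparse random graphs has relied on
interpolation, and hence on convexity \cite{BGT,Gam}. For constraints on pairs
of variables, the question is whether sparse random graphs are right-convergent
with respect to every target graph. Gamarnik \cite{Gam} proved this for targets
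that have a convexity property and a value compatible with all other values.

In this paper we prove \eqref{eq:conj}, for all but countably many densities in
the satisfiable phase, for every \emph{irreducible} CSP over a finite domain
(Theorem \ref{thm:main}). Irreducibility only depends on which tuples the
clauses allow. For Boolean variables it follows from the absence of a constant
solution, so the other three assumptions of \cite{AM} can be dropped. For graph
homomorphisms we need no assumption on the target (Theorem \ref{thm:hom}):
outside a countable set of densities there is a limit in distribution. That
limit may be random, so \eqref{eq:conj} is false for general CSP's. We do not
treat reducible CSP's other than graph homomorphisms, and we do not give a
closed formula for $\phi$.

The main difficulty lies in the hard constraints. Estimates on the exponential
scale do not see $o(n)$ violated clauses, whereas one clause can destroy all
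solutions. We show that allowing $\e n$ violations is worth no more than a small
change of density. The bookkeeping follows a deletion argument for the
satisfiability of $k$-SAT, due to OpenAI \cite{OAI} after \cite{Car}, as
presented by Panchenko \cite{Pan}. Its key estimate compares clauses of lengths
$k-1$ and $k$, and is specific to disjunctions. We replace it by a structural
statement. If a set of assignments survives many random tree-shaped
constraints, then its projection on a random set of variables contains a product
set, and by the theorem of Park and Pham \cite{PP} the exceptions can be charged
to a bounded number of variables. Violations can then be repaired around these
variables.

We also need the free energy to converge at positive temperature, without
convexity. For Gaussian mean field models see the recent work \cite{CHI}. We
prove it for sparse models by planting the local statistics of a Gibbs sample in
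systems of other sizes. The annealed entropy and the Markov approximations used
there come from \cite{BC,BBS}, see also \cite{Shr}. We use the cavity scheme of
\cite{ASS} in a planted model, with pinning, as in \cite{Mon,CKPZ}, the notion of
endogeny from \cite{AB}, and a local analogue of Marton's coupling \cite{Mar}.
Monotonicity of the Bethe functional along ordered sequences of channels is
familiar in coding theory \cite{KYMP}, and a related argument appears in
\cite{PTS}.

Logarithms are natural, $\log0=-\infty$, and `whp' means with probability
tending to one.

\section{Homomorphisms of random graphs}

\begin{definition}
A \emph{weighted graph} $H$ on $[q]$ consists of vertex weights $\lambda(a)>0$
and symmetric edge weights $\vp(a,b)\ge0$. Its edges, loops included, are the
pairs of positive weight. For a graph $G=(V,E)$ let
\[
\hom(G,H)=\sum_{x\in[q]^V}\ \prod_{v\in V}\lambda(x_v)\prod_{uv\in E}\vp(x_u,x_v).
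\]
We denote by $G(n,\alpha)$ a uniformly random simple graph with $n$ vertices and
$\lfloor\alpha n\rfloor$ edges.
\end{definition}

\begin{thm}\label{thm:hom}
For every weighted graph $H$ and all but countably many $\alpha>0$, the variable
$\frac1n\log\hom(G(n,\alpha),H)$ converges in distribution on $[-\infty,\infty)$.
The number of finite values taken by the limit is at most the number of
connected components of $H$.
\end{thm}

\begin{remark}\label{rem:random}
The limit can be random even if a homomorphism always exists. Let $H$ be the
disjoint union of a looped vertex and a $5$-cycle. Give weight $2$ to the
vertices of the cycle and weight $1$ to everything else. For $\alpha$ slightly
above $1/2$, whp the graph contains a triangle or maps to the $5$-cycle
\cite{FP}. As the proof of Theorem \ref{thm:hom} shows, the giant component $C$
then contributes a factor of at least $2^{|C|}$ if it has no triangle. If it has
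one, it contributes the factor $1$. Both cases have positive limiting
probability.
\end{remark}

\begin{remark}
For connected $H$, the limit can jump inside the satisfiable phase. Take a
triangle $\{1,2,3\}$ with vertex weights $W\ge1$, a path $1,4,5$ and a loop at
$5$, all other weights being $1$. Below the $3$-colorability threshold, which
exists by Theorem \ref{thm:main}, the limit is at least $\log W$. Above it,
take a homomorphism and try to recolor the preimage of $4$ from $\{2,3\}$ and
that of $5$ from $\{1,2,3\}$. This must fail. Hence these preimages span a
subgraph in which their degrees are at least $2$ and $3$ respectively. The first
preimage is an independent set, so this subgraph has at least $6/5$ edges per
vertex. Whp any such subgraph has at least $cn$ vertices, with $c>0$ uniform over
bounded $\alpha$. The limit is therefore at most $(1-c)\log W+\log5$, which gives
a jump for large $W$.
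\end{remark}

Theorem \ref{thm:hom} is deduced in Section \ref{sec:final} from the general
result that we state next.

\section{Irreducible random CSP's}

\begin{definition}
Fix $q,k\ge2$, weights $\lambda:[q]\to(0,1]$, and a finitely supported
distribution $\mu$ on \emph{clause types} $\vp:[q]^k\to[0,1]$. The formula
$F(n,\alpha)$ has $\lfloor\alpha n\rfloor$ independent clauses. Clause $e$ has a
type $\vp_e\sim\mu$ and independent uniform indices $e_1,\dots,e_k\in[n]$. It is
\emph{satisfied} if its value is positive, and
\[
Z(F)=\sum_{x\in[q]^n}\ \prod_{v}\lambda(x_v)\prod_e\vp_e(x_{e_1},\dots,x_{e_k}).
\]
\end{definition}

For $\lambda=1$ and $\{0,1\}$-valued types, $Z(F)$ is the number of solutions.
Averaging $\mu$ over permutations of the $k$ arguments does not change the
model, and we always assume that this has been done.

\begin{definition}
For $A\subseteq[q]$, let $\sN(A)$ be the set of $a\in[q]$ such that for every
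$\vp$ in the support of $\mu$ there are $a_2,\dots,a_k\in A$ with
$\vp(a,a_2,\dots,a_k)>0$. We call $\mu$ \emph{irreducible} if $\sN(A)\neq A$ for
every nonempty proper subset $A$ of $[q]$.
\end{definition}

The following ensembles are irreducible.
\begin{itemize}
\item Every Boolean ensemble in which each of the two constant assignments
violates some clause type. This is hypothesis H1(b) of \cite{AM}, and it says
that $a\notin\sN(\{a\})$ for both values $a$.
\item Homomorphisms to a connected graph, since $\sN(A)$ is the neighborhood of
$A$.
\item Hypergraph $q$-coloring, where $a\notin\sN(\{a\})$, and $\sN(A)=[q]$ if
$|A|\ge2$.
\end{itemize}

\begin{definition}
Let $R_\vp\subseteq[q]^2$ be the projection of $\{\vp>0\}$ on two of the
coordinates, say the first two. A path in the factor graph defines a relation
between its end variables, by composing the projections of its clauses on the
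positions that it uses. The path is \emph{open} if this relation is not $[q]^2$.
A cycle is \emph{bad} if its relation contains no pair $(a,a)$. Here a variable
repeated in a clause is a cycle of length one. Let $p_\ell$ be the probability
that the composition of $\ell$ independent copies of $R_\vp$ contains no pair
$(a,a)$.
\end{definition}

A formula with a bad cycle has no solution. Our main result is the following.

\begin{thm}\label{thm:main}
Let $\mu$ be irreducible. There exist $\as\in[0,\infty]$ and a non-increasing
function $\phi:(0,\as)\to\mathbb R$ with the following properties.
\begin{enumerate}
\item[(a)] If $\alpha>\as$, then $F(n,\alpha)$ is whp unsatisfiable.
\item[(b)] If $0<\alpha<\as$, then whp $F(n,\alpha)$ is satisfiable or has a bad
cycle, and
\[
\lim_{n\to\infty}\pp\{Z(F(n,\alpha))>0\}
=\exp\Big(-\sum_{\ell\ge1}\frac{(\alpha k(k-1))^\ell}{2\ell}\,p_\ell\Big)>0 .
\]
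\item[(c)] Equation \eqref{eq:conj} holds at every $\alpha\in(0,\as)$ at which
$\phi$ is continuous, hence outside a countable set.
\end{enumerate}
\end{thm}

The density $\alpha^*$ of \cite{AM} is at most $\as$ by (a), and below $\alpha^*$
the conditioning in \eqref{eq:conj} has no effect. So the general concentration
theorem of \cite{AM} holds under H1(b) alone.

The proof has three ingredients. The first concerns soft constraints and does
not require irreducibility.

\begin{thm}\label{thm:soft}
If all clause types are strictly positive, then $\frac1n\E\log Z(F(n,\alpha))$
converges for every $\alpha>0$.
\end{thm}

For general $\mu$, define $Z^\beta$ by replacing each $\vp$ with
$\max(\vp,e^{-\beta})$, and set
\[
\phi(\alpha)=\inf_{\beta>0}\ \lim_{n\to\infty}\frac1n\E\log Z^\beta(F(n,\alpha))
\in[-\infty,\infty).
\]
This function is non-increasing. Let $\sM$ be the matrix, indexed by nonempty
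proper subsets of $[q]$, with entries
\[
\sM(S,S')=k(k-1)\,\mu\{\vp:R_\vp(S)=S'\},
\]
where $R_\vp(S)$ is the image of $S$. Let $\varrho$ be its spectral radius. The
second ingredient, which is the heart of the paper, exchanges the limits in
$\beta$ and $n$.

\begin{thm}\label{thm:hard}
Let $\mu$ be irreducible with $\sN([q])=[q]$. Suppose that $0<\alpha<\alpha'$,
$\alpha\varrho<1$ and $-\infty<\phi_0<\phi(\alpha')$. Then whp $F(n,\alpha)$ has a
bad cycle or $Z(F(n,\alpha))\ge e^{n\phi_0}$.
\end{thm}

The third shows that the condition on $\varrho$ costs nothing.

\begin{lemma}\label{lem:super}
Let $\mu$ be irreducible with $\sN([q])=[q]$. If $\alpha\varrho>1$, then
$F(n,\alpha)$ is whp unsatisfiable.
\end{lemma}

Lemma \ref{lem:super}, Theorem \ref{thm:hard} and Theorem \ref{thm:soft} are
proved in Sections \ref{sec:tests}, \ref{sec:hard} and \ref{sec:soft}.

\section{Proofs}

\subsection{The Park--Pham theorem: A reminder}

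\begin{thm}[\cite{PP}]\label{thm:PP}
There is an absolute constant $K$ with the following property. Let $\mathcal H$
be a family of subsets of a finite set, each of size at most $\ell$, where
$\ell\ge2$. Keep each element independently with probability $p$, and suppose
that the set obtained contains a member of $\mathcal H$ with probability less
than $1/2$. Then there is a family $\mathcal H'$ such that each member of
$\mathcal H$ contains a member of $\mathcal H'$, and
$\sum_{S\in\mathcal H'}(p/(K\log\ell))^{|S|}\le1/2$.
\end{thm}

\subsection{Tests, and proof of Lemma \ref{lem:super}}\label{sec:tests}

In this section and the next, $\mu$ is irreducible and $\sN([q])=[q]$. In
particular, in a tree formula any value of any one variable extends to a
solution.

We define rooted tree formulas $U_t$, some of whose leaves are called
\emph{terminals}. The formula $U_0$ is a single non-terminal variable. The root
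of $U_{t+1}$ is the first argument of one clause for each $\vp$ in the support of
$\mu$ and each $(L_2,\dots,L_k)\in(2^{[q]}\cup\{\bullet\})^{k-1}$. The $i$-th
argument of this clause is the root of a new copy of $U_t$ if $L_i=\bullet$, and
otherwise a new terminal, tagged $L_i$. Let $U=U_q$, and let $s$ be its number of
terminals.

A \emph{test} is a constraint on $s$ variables. It is passed, with weight $1$,
by the values that extend to a solution of $U$ when placed on the terminals. The
variables of a random test are independent and uniform. A family $\cL$ of subsets
of $[q]$, called lists, is \emph{safe} if for all $L_1,\dots,L_s\in\cL$ some
element of $L_1\times\dots\times L_s$ passes the test.

\begin{lemma}\label{lem:safe}
Let $\cL$ be safe. Consider a finite rooted tree formula in which some leaves, at
distance at least $q$ clauses from the root, carry lists from $\cL$. Then every
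value of the root extends to a solution that respects the lists.
\end{lemma}

\begin{proof}
We may assume $\cL\ne\emptyset$. Let $\Psi(A)$ be the set of values $a$ such
that, for every $\vp$ in the support and all $L_2,\dots,L_k\in\cL\cup\{A\}$, we
have $\vp(a,a_2,\dots,a_k)>0$ for some $a_i\in L_i$. Give each terminal of $U$
its tag as a list if the tag is in $\cL$, and any member of $\cL$ otherwise. By
induction, the root of each copy of $U_t$ is confined to $\Psi^t([q])$. Hence
$A=\Psi^q([q])$ is nonempty. The sets $\Psi^t([q])$ decrease, so
$A=\Psi(A)\subseteq\sN(A)$. The sets $\sN^t(A)$ then increase, and irreducibility
gives $\sN^{q-1}(A)=[q]$. Now assign values from the root down. Use
$\sN^{q-1-t}(A)$ at depth $t<q$, and use $A$ or the given list at larger depths.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $\alpha<\alpha'$, let $\delta>0$ be small enough, and let $n'/n\to1+\delta$.
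For all small enough $\eta>0$ there is a coupling under which, whp,
$F(n',\alpha')$ contains $F(n,\alpha)$ and $\lfloor\eta n\rfloor$ copies of $U$.
The non-terminal variables of these copies are distinct and outside $[n]$. Their
terminals are uniform in $[n]$, independent of each other and of $F(n,\alpha)$.
\end{lemma}

\begin{proof}
Reveal the clause types, which indices lie in $[n]$, and the values of the other
indices. Whp $(\alpha'(1+\delta)^{1-k}+o(1))n>\alpha n$ clauses lie inside $[n]$.
Group the remaining clauses into components, connected through variables outside
$[n]$. By a second moment computation, whp a linear number of components are
copies of $U$ whose terminals are exactly their indices in $[n]$. All the indices
in $[n]$ are still independent and uniform.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:super}]
By Lemma \ref{lem:embed}, applied at a slightly smaller density, it suffices to
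show that $F(n,\alpha)$ with $\eta n$ random tests is whp unsatisfiable. Let
$\mathcal D$ be an irreducible block of $\sM$ with spectral radius $\varrho$, and
fix $S\in\mathcal D$. A clause with $R_\vp(S')=S''$ gives an implication
$x_v\in S'\Rightarrow x_{v'}\in S''$. From a statement $x_w\in S$, explore these
implications forwards and backwards, using sets in $\mathcal D$ only. Run the two
explorations in parallel and on disjoint sets of other variables.

Their mean matrices are the block of $\alpha\sM$ and its transpose. So, until
$2cn$ variables are used, with $c$ small, each dominates a supercritical
branching process. With probability bounded away from zero, both reach $cn/2$
variables. A failed attempt uses a number of variables that is bounded in
probability, and we can then restart from a new $w$. So whp some attempt
succeeds. By pigeonhole we get $S_1,S_2\in\mathcal D$ and sets $V_1,V_2$ of linear
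size such that every solution takes values in $S_1$ on all of $V_1$, or in
$S_2^{\rm c}$ on all of $V_2$.

Inside $\mathcal D$ there are walks of length $q$ starting at $S_1$ and ending at
$S_2$. So for each of the lists $S_1$ and $S_2^{\rm c}$ there is a path of $q$
clauses for which this list, placed at one end, excludes a value at the other.
By Lemma \ref{lem:safe}, neither $\{S_1\}$ nor $\{S_2^{\rm c}\}$ is safe. Whp one
test falls inside $V_1$ and another inside $V_2$, and then no solution is left.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}\label{sec:hard}

We add to the domain a value $*$, the \emph{joker}, with $\lambda(*)=1$. A clause
or test that contains a joker is satisfied and has weight $1$. Lists may now
contain $*$, and safety is defined as before. Lemma \ref{lem:safe} remains true:
apply it to the lists without $*$, and put jokers on the leaves with other lists.
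It also applies to trees of clauses and tests, by expanding each test into a copy
of $U$. We view a partial assignment as a set of \emph{literals} $(v,a)$. Put
$c=1/(30s)$.

\begin{lemma}\label{lem:flex}
Let $V$ be a set of $N\ge u$ variables, where $u$ is large in terms of $q$ and
$s$. Let $\cS$ be a family of partial assignments, closed under restriction.
Suppose that, with probability at least $u^{-7}$, some member of $\cS$ is defined
on the variables of $u$ independent random tests on $V$ and passes them all.
Then there are lists $(L_v)_{v\in V}$, a safe family $\cL$, and a family $\cK$ of
nonempty subsets of $V$ such that:
\begin{enumerate}
\item[(i)] $\cK$ has at most $(Nu^{-c})^i$ members of size $i$, for each $i$;
\item[(ii)] if $W\subseteq V$ has size at most $u$ and contains no member of
$\cK$, then $L_v\in\cL$ for all $v\in W$, and $\prod_{v\in W}L_v\subseteq\cS$.
\end{enumerate}
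\end{lemma}

\begin{proof}
Condition on the event in the hypothesis. Let $g_i\in V^s$ be the tests, and
choose uniformly a member of $\cS$ that is defined exactly on their variables and
passes them. Let $y_i$ be its values on $g_i$. The pairs $X_i=(g_i,y_i)$ are
exchangeable, and $H(g_1,\dots,g_u)\ge us\log N-7\log u$. For $t\le2\sqrt u$ it
follows that
\begin{equation}\label{eq:unif}
H(g_{t+1}|X_1,\dots,X_t)\ge\frac{H(g_{t+1},\dots,g_u|X_1,\dots,X_t)}{u-t}
\ge s\log N-O(u^{-1/2}).
\end{equation}
So the non-increasing sequence $e_t=H(X_{t+1}|X_1,\dots,X_t)$ varies by $O(1)$ in
this range. With $\ell=\lfloor u^{1/5}\rfloor$, some $t\le\sqrt u$ has
$e_t-e_{t+\ell}=O(\ell u^{-1/2})$. Given $X_1,\dots,X_t$, the relative entropy of
$(X_{t+1},\dots,X_{t+\ell})$ with respect to the product of its marginals is then
$O(\ell^2u^{-1/2})=o(1)$ on average.

By \eqref{eq:unif} and the inequalities of Markov and Pinsker, we can fix
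$X_1,\dots,X_t$ so that the conditional law $Q$ of $X_{t+1}$ has two properties.
Its marginal on $V^s$ is within $O(u^{-1/4})$ of uniform in total variation.
Moreover, the literals of $\ell$ independent samples from $Q$ form a member of
$\cS$ with probability $1-o(1)$.

Let $Q'$ be the law of a uniformly chosen literal of a sample from $Q$, and put
\[
L_v=\{a:\ Q'(v,a)\ge u^{-1/10}/N\}.
\]
A sample from $Q$ respects these lists with probability $1-O(u^{-1/10})$. Hence a
uniform test can be passed within the lists with probability $1-O(u^{-1/10})$.
Let $\cL$ consist of the lists carried by at least $Nu^{-1/(20s)}$ variables. Any
$s$-tuple of these occurs with probability at least $u^{-1/20}$, so $\cL$ is
safe. At most $2^{q+1}Nu^{-1/(20s)}$ variables have $L_v\notin\cL$. We put them in
$\cK$ as singletons.

Now draw a Poisson number, with mean $\ell/2$, of samples from $Q'$. They form a
member of $\cS$ with probability $1-o(1)$. Each literal $(v,a)$ with $a\in L_v$
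appears independently, with probability at least $p=u^{1/10}/(8N)$. Apply Theorem
\ref{thm:PP} to the partial assignments of size at most $u$ that respect the
lists and are not in $\cS$. We may assume that the members of $\mathcal H'$ are
restrictions of these. They are nonempty, and at most $\frac12(K\log u/p)^i$ of
them have size $i$. Adding their domains to $\cK$ gives (i) and (ii).
\end{proof}

\paragraph{Exploring the neighborhood of a variable.}
Let $F=F(n,\alpha)$ with $\alpha\varrho<1$. Let $\hat F$ be $F$ together with a
sequence of $m=\lfloor\eta n\rfloor$ random tests. Clauses and tests are both
called constraints. Open paths and bad cycles of $\hat F$ are defined as before.
Tests add a term $\eta\sM'$ to the matrix $\alpha\sM$, with $\sM'$ fixed. We take
$\eta\in(0,1)$ so small that the sum has spectral radius below one.

Set $r=\lceil6/c\rceil$. To \emph{expose} a variable is to reveal all unrevealed
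constraints that contain it. The newly seen variables are its children. The
\emph{frontier} consists of the variables that are seen but not exposed. In a
\emph{round} we expose each variable $w$ of the frontier and, recursively, each
descendant whose path from $w$ is open. A \emph{phase} consists of $r$ rounds,
followed by $q$ steps that each expose the whole frontier. Starting from the
frontier $\{v\}$, we perform one phase, and a second one if the first revealed a
cycle.

Let $I$ be the set of exposed variables and $\partial$ the final frontier. The
\emph{core} is what was revealed before the last phase. It is just $v$ if there
is a single phase. The variables in the frontier after the $r$-th round of the
last phase are the \emph{block roots}. The descendants in $\partial$ of one block
root form a \emph{block}.

For each $a\in[q]$, the descendants of $w$ at which the image of $\{a\}$ is a
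proper subset are dominated by a subcritical multitype branching process. Thus
the size of the exploration has an exponential tail, uniformly in $n$. A block is
dominated by $q$ generations of a branching process, so all its exponential
moments are bounded. A given exploration reveals two independent cycles with
probability $O(n^{-2}\log^4n)$.

Let $\cG$ be the event that this happens for no $v$, and that $\hat F$ has no bad
cycle. The relation of a bad cycle is not $[q]^2$. So the expected number of bad
cycles through a test is at most the sum of all entries of
$\sum_\ell\big((\alpha\sM+\eta\sM')^\ell-(\alpha\sM)^\ell\big)$, which is
$O(\eta)$. Therefore
\begin{equation}\label{eq:G}
\pp\{F\text{ has no bad cycle, and }\cG\text{ fails}\}\le O(\eta)+o(1).
\end{equation}

\paragraph{The value of one joker.}
Let $Z_j(t)$ be the total weight of the assignments with at most $j$ jokers that
satisfy $F$ and the first $t$ tests. Let $Z_j^v(t)$ be the part of it with a
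joker at $v$. Put $\theta(t)=e^{n\phi_0+t}$ and $\Lambda=\lceil s\log(q+1)\rceil$.

\begin{lemma}\label{lem:one}
Let $u,j\ge1$ be integers, $h=\Lambda u$ and $v\in[n]$. Let $B_v$ be the event
that, for some $0\le t\le m-4h$,
\[
Z_{j-1}(t)<\theta(t)\qquad\text{and}\qquad Z_j^v(t+4h)\ge\theta(t+3h).
\]
Then $\pp(B_v\cap\cG)\le Cu^{-2}$, where $C$ does not depend on $n,j,v,u$.
\end{lemma}

\begin{proof}
We may assume that $u$ is large and $4h\le m$. Put $b=u^{c/4}$. By the tail
bounds above, outside an event of probability $O(u^{-2})$ the exploration from
$v$ reveals at most $b$ variables and constraints, and every block $D$ has
$(q+1)^{|D|}\le b$. Condition on such an exploration.

The unrevealed constraints form the \emph{cavity}. They are independent and
uniform on $V=[n]\setminus I$. By symmetry we may assume that the variables of
$\partial$ are placed in $V$ by a uniform injection, independent of the cavity.
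Number the cavity tests consecutively, and continue them to an infinite
independent sequence.

\emph{Step 1: Product structure in the cavity.}
Fix $0\le i\le\min(b,j-1)$. For a partial assignment $z$, let $Y_t(z)$ be the
total weight of the assignments of $V$ that extend $z$, have at most $j-1-i$
jokers, and satisfy the cavity clauses and the first $t$ cavity tests. Let
\[
\tau(z)=\max\{t\ge0:\ Y_t(z)\ge\theta(t)\},\qquad\max\emptyset=-1 .
\]
Let $t^*$ be the first time $t$ at which, given the cavity clauses and the first
$t$ tests, the event $\tau(z)\ge t+h$ has probability less than $u^{-7}$. Call $z$
\emph{exceptional} if $\tau(z)\ge t^*+h$. Since $t^*$ is a stopping time, this has
probability at most $u^{-7}$.

Suppose that $z$ is not exceptional and $\tau(z)\ge h$. Then $t'=t^*-1$ satisfies
$t'\ge\tau(z)-h\ge0$. Let $\cS$ be the family of partial assignments $y$ with
$Y_{t'}(z\cup y)\ge\theta(t')$. If $\tau(z)\ge t'+h$, then some member of $\cS$
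passes the next $u$ tests, because their variables have at most
$(q+1)^{su}\le e^h$ assignments. So Lemma \ref{lem:flex} applies to $\cS$. It
gives lists and a family $\cK(z)$, which depend only on $z$ and the cavity. For
every $W$ as in part (ii) of that lemma,
\begin{equation}\label{eq:tau}
\tau(z\cup y)\ge\tau(z)-h\qquad\text{for all }y\in\prod_{w\in W}L_w .
\end{equation}
For all other $z$ we put $\cK(z)=\emptyset$.

\emph{Step 2: Few blocks are obstructed.}
A \emph{chain} is a sequence $(K_1,z_1),\dots,(K_l,z_l)$ of the following kind,
with $z_0$ empty. The set $K_g$ belongs to $\cK(z_{g-1})$ and lies in $\partial$,
outside the domain of $z_{g-1}$. The assignment $z_g$ is any extension of
$z_{g-1}$ to the blocks that meet $K_g$. The \emph{size} of the chain is
$\sum_g|K_g|$.

Given the cavity and the positions of the blocks already used, the remaining
variables of $\partial$ are uniformly placed. By Lemma \ref{lem:flex}(i), the
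expected number of one-step extensions with $|K_g|=a$ is at most
$(2bu^{-c})^ab^a=(2u^{-c/2})^a$. The expected number of chains of size at least
$r$ is thus at most $\sum_{a\ge r}(4u^{-c/2})^a=O(u^{-3})$. Also, there are
$O(b^{2r})=O(u^4)$ assignments $z$ of unions of fewer than $r$ blocks, so with
probability $1-O(u^{-3})$ none of them is exceptional.

Take a union bound over $i$. Outside an event of probability $O(u^{-2})$, for
every $i$, all chains have size less than $r$ and contain no exceptional
assignment. We show that $B_v\cap\cG$ is then impossible.

\emph{Step 3: Removing the joker.}
Suppose that $B_v\cap\cG$ holds, with time $t$. Split $Z_j^v(t+4h)$ according to
the values on $I\cup\partial$. All weights are at most one, $(q+1)^b\le e^h$, and
at most $b\le h$ tests were revealed. So there is an assignment $x$ of
$I\cup\partial$ with $x_v=*$ that satisfies the revealed clauses and the revealed
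tests among the first $t+4h$, and has $\tau(x|_\partial)\ge t+2h$. Here $i$ is the
number of jokers of $x$ in $I\setminus\{v\}$.

Take a maximal chain whose assignments are restrictions of $x$, and let $z$ be
its last assignment. Its domain is a union of fewer than $r$ blocks, which we
call \emph{marked}. We have $\tau(z)\ge t+2h$. By maximality, the set $W$ of the
other variables of $\partial$ contains no member of $\cK(z)$. So the lists on $W$
belong to a safe family, and \eqref{eq:tau} holds.

We now construct a new assignment $x'$ of $I\cup\partial$. On $\cG$ the core has at
most one cycle, which is not bad, and the rest of the exploration consists of
trees attached to the core. Hence the core has a solution without jokers, and we
start from it.

For $0\le g\le r$, count the variables in the frontier after $g$ rounds of the
last phase that have a marked block below them. This count is non-decreasing and
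less than $r$, so it is the same for some $g$ and $g+1$. Each variable $w$ counted
at $g$ then has exactly one descendant $w'$ counted at $g+1$. The path from $w$ to
$w'$ is not open, so it allows any pair of values at its ends.

Extend the solution of the core downwards, as far as the block roots, with values
in $[q]$. Along each of these paths, do so in a way that gives $w'$ the value
$x_{w'}$. If $x_{w'}=*$, extend arbitrarily and then put the joker back. Below
$w'$, copy $x$ as far as the block roots, and copy it also on the trees below the
roots of marked blocks. Finally, complete the tree below every other block root
by Lemma \ref{lem:safe}, respecting the lists on $W$. If such a root holds a
joker, use any value in its place for this step.

The assignment $x'$ satisfies every revealed constraint that $x$ satisfies. It has
at most $i$ jokers in $I$, and $\tau(x'|_\partial)\ge t+h$ by \eqref{eq:tau}. If
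$w_0$ is the smallest positive weight in the model, then
$Z_{j-1}(t)\ge w_0^b\,\theta(t+h)\ge\theta(t)$ for large $u$. This contradicts
$B_v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $T_j=\max\{0\le t\le m:Z_j(t)\ge\theta(t)\}$, again with $\max\emptyset=-1$.
Suppose that $T_j-T_{j-1}>4h$, where $h=\Lambda u\ge\log(4n/j)$, and put
$t=T_{j-1}+1$. Then $Z_j(t+4h)\ge\theta(t+4h)$ and $Z_{j-1}(t+4h)<\theta(t)$. So at
least half of $Z_j(t+4h)$ comes from assignments with exactly $j$ jokers, whence
$\sum_vZ_j^v(t+4h)\ge\frac j2Z_j(t+4h)$. No term exceeds $Z_j(t+4h)$. Hence at
least $j/4$ variables have $Z_j^v(t+4h)\ge\frac j{4n}Z_j(t+4h)$, and $B_v$ holds
for each of them. Lemma \ref{lem:one} gives
\[
\pp\{T_j-T_{j-1}>4\Lambda u,\ \cG\}\le\frac{4Cn}{ju^2}.
\]
Summing over $u$ we get $\E[T_j-T_{j-1};\cG]\le C'\sqrt{n/j}$, and therefore
\begin{equation}\label{eq:delay}
\E[T_{\lfloor\e n\rfloor}-T_0;\ \cG]\le2C'\sqrt\e\,n ,
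\end{equation}
with $C'$ independent of $\e\in(0,1)$.

Next use the coupling of Lemma \ref{lem:embed}. By Theorem \ref{thm:soft} and
Azuma's inequality, for each $\beta$ we have whp
$Z^\beta(F(n',\alpha'))\ge e^{n'\phi(\alpha')-o(n)}$. The assignments that violate
more than $\e n$ clauses contribute at most $q^{n'}e^{-\beta\e n}$, which is
negligible for large $\beta$. Restrict each of the other assignments to $[n]$, and
put a joker in each violated clause of $F$ and in each failed test. This uses at
most $\e n$ jokers and does not decrease the weight. The map is at most
$q^{n'-n+\e n}$ to one. If $\delta,\eta,\e$ are small in terms of
$\phi(\alpha')$ and $\phi_0$, it follows that whp
$Z_{\lfloor\e n\rfloor}(m)\ge\theta(m)$, that is, $T_{\lfloor\e n\rfloor}=m$.

If $Z(F)<e^{n\phi_0}$, then $T_0=-1$. By \eqref{eq:G} and \eqref{eq:delay}, the
probability that this happens while $F$ has no bad cycle is at most
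$2C'\sqrt\e/\eta+O(\eta)+o(1)$. Let $n\to\infty$, then $\e\to0$, then $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:soft}}\label{sec:soft}

The notation of this section is independent of the previous two.

\paragraph{Reduction to regular graphs.}
Fix an even $d$. Let $G_n$ have $n$ nodes, with independent marks drawn from a law
$\xi$ on a finite set. Each node has $d$ numbered ports, half outgoing and half
incoming. The \emph{links} form a uniform bijection from outgoing to incoming
ports. Let
\[
Z(G)=\sum_{\sigma\in[q]^n}\exp\sum_vf_v(G,\sigma),
\]
where $f_v$ is a fixed real function $f$ of the marks and spins of $v$ and its
neighbors, listed by port. It suffices to prove that $\frac1n\E\log Z(G_n)$
converges for all $d,\xi,f$.

Indeed, mark a node as a variable with probability $1/(1+\alpha)$, and otherwise
with a type $\vp\sim\mu$. A variable contributes $\log\lambda$. A clause node
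contributes $-\log q$, to offset its own spin, plus $\log\vp$ evaluated at the
first $k$ variables on its outgoing ports, if there are that many. The ports of
variables that are used in this way are sampled uniformly without replacement.
Sampling with replacement alters $O(n/d)$ clauses on average. So
$\E\log Z(G_n)$ is within $O(n/d)+o(n)$ of
$\E\log Z(F(\lfloor n/(1+\alpha)\rfloor,\alpha))$, and we can let $d\to\infty$.

Changing a mark, or switching the ends of two links, changes $\sum_vf_v$ by at
most a constant $\kappa/2$. By Azuma's inequality $\log Z(G_n)$ is subgaussian with
variance proxy $O(n)$. Hence, for any other law $\pp'$ of the graph,
\begin{equation}\label{eq:transport}
\E'\log Z\le\E\log Z+C\sqrt{n\,D(\pp'\|\pp)},\qquad C=C(d,f),
\end{equation}
where $D$ is relative entropy. A uniform bijection with $m$ links can be enlarged
by \emph{insertion}. With probability $1/(m+1)$ link the two new ports to each
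other, and otherwise splice them into a uniform link. This shows that
$\E\log Z(G_n)$ has bounded increments in $n$.

\paragraph{Types and channels.}
A \emph{type} $x$, from a finite set, specifies a mark $a(x)$ and a color $c_i(x)$
for each port $i$. A color records the direction of its port, and $\bar c$ denotes
$c$ with the direction reversed. A \emph{typing} of $G$ assigns types, consistent
with the marks, so that linked ports have colors $c$ and $\bar c$. Given a law
$\pi$ on types, let $\rho$ be the law of $c=c_i(x)$ for $x\sim\pi$ and uniform $i$,
and let $\cC$ be its support. Call $\pi$ \emph{balanced} if
$\rho(c)=\rho(\bar c)$ for all $c$. By Stirling's formula, the expected number of
typings of $G_n$ with balanced type counts $n\pi$ is $e^{n\Sigma(\pi)+O(\log n)}$,
where
\begin{equation}\label{eq:first}
\Sigma(\pi)=H(x)+\E\log\xi(a(x))-\tfrac d2\big(H(c)-\log2\big).
\end{equation}
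The \emph{Markov tree} of $\pi$ has a root of type $x\sim\pi$. Recursively, each
free port of color $c$ is linked to port $i$ of a new node of type $x$, where
$(x,i)$ is drawn as above, conditioned on $c_i(x)=\bar c$.

A \emph{channel} $p$ produces a random output from a color $c\sim\rho$. We identify
it with the law of the posterior of $c$, so that channels form a compact set.
Write $p\preceq p'$ if $p$ can be simulated from the output of $p'$. This is the
convex order on posterior laws. It is closed, and monotone sequences converge. The
channel $\sR_\e p$ reveals $c$ with probability $\e$ and otherwise uses $p$, and it
reports which case occurred.

Let $x\sim\pi$, and let $Y_1,\dots,Y_d$ be independent outputs of $p$ on the inputs
$\bar c_1(x),\dots,\bar c_d(x)$. Let $\sT p$ be the channel from $c_i(x)$ to
$(a(x),i,(Y_l)_{l\ne i})$, with $i$ uniform. Let $J(p,p')$ be the entropy of $c$
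given independent outputs of $p$ on $c$ and of $p'$ on $\bar c$. It is symmetric.
Define
\[
B(p)=H(x\,|\,a(x),Y_1,\dots,Y_d)-\tfrac d2J(p,p),\qquad
B^*(\pi)=\max_{p=\sT p}B(p).
\]
The map $\sT$ is monotone, and it has a fixed point, the limit of its iterates on
the trivial channel. Both $\sT$ and $B$ are jointly continuous in $p$ and in $\pi$
of fixed support. So $B^*$ is upper semicontinuous on laws of fixed support.

Say that $\pi$ has \emph{cost at most} $\delta$ if the following holds for every
$R$ and $\gamma>0$ and for infinitely many $n$. With probability at least
$e^{-\delta n}$, the graph $G_n$ has a typing whose empirical law of balls of
radius $R$ is within $\gamma$ of that of the Markov tree, in total variation.

\begin{lemma}\label{lem:rewire}
For every $\delta>0$ there are a set of types and a balanced $\pi$ of cost at most
$\delta$ with the following properties. Each type specifies a spin, a typing is
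determined by its spins, $f_v$ is a function of the type of $v$, and
$\Sigma(\pi)+\E_\pi f\ge\limsup_n\frac1n\E\log Z(G_n)$.
\end{lemma}

\begin{lemma}\label{lem:cert}
If a balanced $\pi$ has cost at most $\delta$, then $B^*(\pi)\le\Sigma(\pi)+\delta$.
\end{lemma}

\begin{lemma}\label{lem:plant}
Let $\pi$ be balanced, with $K\pi$ integer valued. Let $(G,X)$ be uniform among
graphs with a typing of counts $n\pi$, where $n=jK$. Then
$\limsup_jH(X|G)/n\le B^*(\pi)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:soft}]
Take $\pi$ from Lemma \ref{lem:rewire}. Balance is a rational linear condition. So,
by Lemma \ref{lem:cert} and semicontinuity, there is a rational balanced $\pi'$
with the same support such that $B^*(\pi')\le\Sigma(\pi')+2\delta$ and
$\Sigma(\pi')+\E_{\pi'}f\ge\Sigma(\pi)+\E_\pi f-\delta$. Let $\pp'$ be the law of
$G$ in Lemma \ref{lem:plant} for $\pi'$. Given $G$, the typing $X$ is uniform, so
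\eqref{eq:first} gives
\[
0\le D(\pp'\|\pp)=H(X|G)-n\Sigma(\pi')+O(\log n)\le2\delta n+o(n).
\]
Also $\E'\log Z\ge H(X|G)+n\E_{\pi'}f\ge n(\Sigma(\pi')+\E_{\pi'}f)-o(n)$. By
\eqref{eq:transport} and the bound on increments, the lower limit of
$\frac1n\E\log Z(G_n)$ is at least its upper limit minus
$\delta+C\sqrt{2\delta}$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rewire}]
Let $\mathbb Q$ be the joint law of $G_n$ and a Gibbs sample $\sigma$. A switching
changes $\mathbb Q(G,\sigma)$ by a factor of at most $e^\kappa$. Take a subsequence
that attains the upper limit, and along which the empirical law of neighborhoods
in $(G,\sigma)$ converges in distribution. Let $\nu$, a law on trees with marks
and spins, be in the support of the limit. There are events $A_n$ with
$\mathbb Q(A_n)\ge e^{-o(n)}$ on which $(G,\sigma)$ converges locally to $\nu$ and
$\log Z\ge\E\log Z-o(n)$.

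Let $\omega,\omega'$ be the half-trees at the two ends of a uniform link under
$\nu$. For sets $U,V$ of half-trees defined at a finite depth, write $\nu(U,V)$ for
the probability that $\omega\in U$ and $\omega'\in V$. Switch two uniform links.
This changes the empirical law by $o(1)$, so testing against nonnegative
continuous functions of that law gives
$\nu(U,V)\nu(U',V')\le e^\kappa\nu(U,V')\nu(U',V)$. Taking $U'$ and $V'$ to be
everything, we find $I(\omega;\omega')\le\kappa$.

Let the type of a node be its ball of radius $r$ in the universal cover, with
marks, spins and port numbers. Let the color of a link be the pair
$c=(\omega_{r-1},\omega'_{r-1})$ of half-trees truncated at depth $r-1$. By induction
on the radius, every typing is the one induced by its spins. Let $\pi$ be the law
of the root type under $\nu$. By \eqref{eq:first},
\[
e^{-o(n)}\le\mathbb Q(A_n)\le
\exp\big(n\Sigma(\pi)+n\E_\pi f-\E\log Z+o(n)\big),
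\]
which is the required inequality. Moreover
$I(\omega;\omega'|c)\le I(\omega;\omega')-I(\omega_{r-1};\omega'_{r-1})\to0$. So,
given $\gamma_0\in(0,1/e)$, we can fix $r$ such that the law of $(\omega,\omega')$
is at total variation distance less than $\gamma_0$ from the law under which they
are conditionally independent given $c$.

\emph{Rewiring.} To bound the cost, fix $R$ and a large $L$, and start from
$(G,\sigma)\in A_n$. Give each link an independent uniform layer in $[L]$, and
record it on both ports. We treat the layers in increasing order. The \emph{label}
of a port in layer $j$ is its neighborhood of radius $2R$ in the graph formed by
the already treated layers, with all types and the layers of all ports.

Let $P_j$ be the empirical law of the pairs of labels on the links of layer $j$.
Let $P_j^0$ have the same marginals, with the two labels conditionally independent
given the color. Let $\gamma_j$ be the distance between $P_j$ and $P_j^0$. Cut
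uniformly chosen links so as to remove the mass $(P_j-P_j^0)_+$. Then pair their
ports again, uniformly among the pairings that add the mass $(P_j^0-P_j)_+$. The
two masses have the same marginals, so this is possible up to rounding errors of
$O(1)$ links. Colors are preserved. Call the final graph $G'$.

We claim that whp all $\gamma_j\le\gamma_0$. Uniform choices from classes of linear
size are asymptotically independent, and a new partner is whp far from any given
bounded set. So, by induction on $j$, the construction converges locally in
probability to the following one on the tree of law $\nu$. Links of layer $j$ are
cut independently, with probabilities that depend on their labels. Each cut port
is then attached to an independent copy of the structure, rooted at a cut port
whose label has the prescribed conditional law. In this limit, a link of layer $j$
plays no role before stage $j$. Its two labels are therefore obtained from
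$(\omega,c)$ and from $(\omega',c)$, using independent randomness. The claim
follows by data processing.

Consider a tree pattern of diameter at most $2R$, with types and with layers on
all ports, whose links lie in distinct layers. Its link in the highest layer $j$
splits it into two patterns from lower layers. By the definition of $P_j^0$, these
occur independently given the color. By induction, the pattern has asymptotically
the same frequency in $G'$ as in the Markov tree with independent layers. In that
tree, a ball of radius $R$ has distinct layers with probability $1-O(1/L)$. So for
large $L$, whp the balls of $G'$ are within any given $\gamma$ of those of the
Markov tree. Call a run \emph{successful} if this holds, all $\gamma_j\le\gamma_0$,
and at most $\gamma_0dn/2$ links are cut.

\emph{Counting.} Fix $G'$, $\sigma$, the layers and the set of cut ports. The first
two determine the types. So at most $\prod_jN_j$ graphs $G$ are possible, where
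$N_j$ is the number of color preserving pairings of the cut ports of layer $j$.
Let $m_j$ be the number of links in that layer. The law
$(P_j^0-P_j)_+/\gamma_j$ is at most $P_j^0/\gamma_j$, so under it the mutual
information of the two labels given the color is at most $\log(1/\gamma_j)$. By
Stirling's formula, a specified new pairing is chosen with probability at most
$N_j^{-1}\exp(m_j\gamma_j\log(1/\gamma_j)+o(n))$.

There are at most $e^{dn\,\sh(\gamma_0)/2}$ cut sets, where $\sh$ is the binary
entropy, and $\mathbb Q(G,\sigma)\le e^{\kappa\gamma_0dn}\,\mathbb Q(G',\sigma)$. Sum
over $G$, the cut sets, the layers and $\sigma$. The probability of starting in
$A_n$ and reaching $G'$ by a successful run is at most
\[
\exp\big(dn(\kappa\gamma_0+\sh(\gamma_0))+o(n)\big)\,\pp(G').
\]
These probabilities add up to at least $e^{-o(n)}$. So the cost of $\pi$ is at most
$\delta$ once $d(\kappa\gamma_0+\sh(\gamma_0))<\delta$.
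\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cert}]
Let $p=\sT p$. We construct a local labeling of the Markov tree whose annealed
entropy is at most about $\Sigma(\pi)-B(p)$.

\emph{Step 1: Revealing colors.} The sequence $p_t=(\sR_\e\sT)^tp$ increases to a
fixed point $p^\e$ of $\sR_\e\sT$, and $p^\e$ increases with $\e$. Realize the
output $Y$ of $p_t$ as a garbling of the output $Y'$ of $p_{t+1}$. For a channel
$p'$ with output $W$ on $\bar c$, put
\[
g(p')=J(p_t,p')-J(p_{t+1},p')=I(c;Y'|Y)-I(W;Y'|Y).
\]
This is non-increasing in $p'$, and $g(\sR_\e p')=(1-\e)g(p')$. Pass from $p_t$ to
$p_{t+1}$. The first term of $B$ drops by at most $d\,g(\sT p_t)$, since the $d$
outputs are conditionally independent. The quantity $J$ drops by
$g(p_t)+g(p_{t+1})\ge2(1-\e)g(\sT p_t)$. Hence
$B(p_{t+1})-B(p_t)\ge-d\e\,g(\sT p_t)\ge-d\e\,I(c;Y'|Y)$. This telescopes to
\begin{equation}\label{eq:pot}
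B(p^\e)\ge B(p)-d\e\log|\cC| .
\end{equation}

\emph{Step 2: The messages are functions of the tree.} Flag each port of the
Markov tree independently with probability $\e$. In the half-tree behind a port,
consider the ports $h$ that point towards it. By Kolmogorov's extension theorem
they carry posteriors $\zeta_h,\eta_h$ with the following properties. The
posterior $\zeta_h$ is computed by Bayes' rule from the mark, the port number and
the $d-1$ incoming $\eta$'s. The posterior $\eta_h$ is the point mass at the color
of $h$ if $h$ is flagged, and $\zeta_h$ otherwise. Given the $\sigma$-field
$\mathcal F_t$ of types and flags above depth $t$, the $\eta$'s at depth $t$ are
independent outputs of $p^\e$.

Let $\eta$ be the message at the root, and $m(\e)=\E\|\eta\|_2^2$. This function is
monotone, and we take $\e$ to be one of its continuity points. Add extra flags
above depth $t$, independently with probability $\gamma$, and let
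$1-\e'=(1-\e)(1-\gamma)$. Resample the messages at depth $t$ that lie behind an
extra flag, and let $\tilde\eta$ be the resulting root message, computed with the
original flags. Let $\eta^+$ be the posterior when the colors at the extra flags are
revealed too. It does not depend on the resampled messages, and its channel is
$(\sR_{\e'}\sT)^tp^\e\preceq p^{\e'}$. Both $\eta$ and $\tilde\eta$ are conditional
expectations of $\eta^+$. So $\E\|\eta-\tilde\eta\|_2^2\le4(m(\e')-m(\e))$.

On the other hand, each message at depth $t$ is resampled with probability
$1-(1-\gamma)^t$. Expanding $\eta$ in the orthogonal decomposition of the product
space of these messages gives
\[
\E\|\eta-\tilde\eta\|_2^2\ge
2\big(1-(1-\gamma)^t\big)\,\E\big\|\eta-\E[\eta|\mathcal F_t]\big\|_2^2 .
\]
Let $t\to\infty$ and then $\gamma\to0$. We find that $\eta$ is a function of the
types and flags of its half-tree. We use this function at every port of the tree.

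\emph{Step 3: Quantization.} Every channel $p'$ has a finite valued function of its
posterior whose channel $\hat p$ satisfies $p'\preceq\sR_\e\hat p$. To see this,
split the posteriors according to their support. For each support of positive
probability, fix a set $D$ of positive probability on which the nonzero
coordinates are bounded below. Put into one cell the posteriors with a nonzero
coordinate below a small $\beta$. Divide the others into finitely many cells, on
each of which every coordinate varies by a factor of at most $1+\e/2$.

Given the cell, draw a posterior from its unconditional law restricted to that
cell, or restricted to $D$ in the case of the first cell. For small $\beta$, the
resulting channel $p''$ has $p''(\cdot|c)\le(1+\e)p'(\cdot|c)$ for all $c$. The
remainder $p'(\cdot|c)-(1-\e)p''(\cdot|c)$ is then a measure of mass $\e$, which can
be sampled when $c$ is revealed.

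Apply this to $p'=\sT p^\e$, the channel of $\zeta_h$. Let $y_h$ consist of the flag
of $h$, together with its color if it is flagged and the cell of $\zeta_h$ if it is
not. The channel of $y_h$ dominates $\sT p^\e\succeq p$. Let $w_h^t$ record the
marks, port numbers and $y$'s in the half-tree of $h$ down to depth $t$. Its channel
dominates $p_t$, and the posterior given $w_h^t$ is $\E[\eta_h|w_h^t]$. Comparing
second moments, this posterior tends to $\eta_h$ in $L^2$. So the channel
$\tilde p_t$ of $w_h^t$ tends to $p^\e$, and $\eta_h$ is measurable with respect to
$(w_h^t)_{t\ge0}$.

\emph{Step 4: The first moment.} Give each link the new color formed by the two
$w^t$'s at its ends. Give each node the new type
$(a,w^t_{\rm out},w^t_{\rm in})$, listing the values at its own ports and at their
partners. Let $\pi_t$ be the law of this type. The incoming values are
conditionally independent given the old type, and the two values on a link are
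conditionally independent given its old color. Expanding the entropies in
\eqref{eq:first} and in $B$ therefore gives
\[
\Sigma(\pi_t)=\Sigma(\pi)-B(\tilde p_t)+H(w^t_{\rm out}|a,w^t_{\rm in}).
\]
Given $a$ and $w^t_{\rm in}$, the outgoing values are determined by the $d$ outgoing
$y$'s. The cell of each outgoing $\zeta$ is determined in the limit $t\to\infty$. So
the last term is at most $d(\sh(\e)+\e\log|\cC|)+o(1)$.

Each $y_h$ can be approximated by a function of a bounded neighborhood. So a graph
with a typing close enough to the Markov tree has, for some choice of flags, a new
typing with frequencies arbitrarily close to $\pi_t$. By the cost assumption and
\eqref{eq:first}, $\Sigma(\pi_t)\ge-\delta$. Let $t\to\infty$, use \eqref{eq:pot},
and let $\e\to0$ through continuity points. This gives $B(p)\le\Sigma(\pi)+\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:plant}]
Discard the types of probability zero. Fix a large $L$, and draw integers $u_x$ and
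$u_c=u_{\bar c}$, independently and uniformly from $[L]$. Add $u_x$ nodes of each
type $x$. Add also \emph{stubs}, which are nodes with a single port of hidden color,
so that the total number of added ports of color $c$ is
$\lfloor L^2\rho(c)\rfloor+u_c$. There are then $L^2\rho(c)(1+O(1/L))$ stubs of
color $c$. Number the nodes and the stubs at random, and link the ports uniformly,
subject to their colors. Now $X$ includes the colors of the stubs.

The observation $O=O_{j,l}$ consists of the graph, the colors of $b$ independent
uniform stubs with $b$ uniform in $[L]$, and $l\le L$ batches of pointers. A batch
points to $Kd\rho(c)$ independent uniform ports of color $c$, for each outgoing
color $c$. Put $F_j(l)=H(X|O_{j,l})$. By insertion, this model can be coupled with
the original one so that they differ in $O_L(1)$ places. Hence
$F_j(l)=H(X|G)+O_L(\log j)$.

\emph{Step 1: Increments.} Let $H_V(j,l)$ and $H_E(j,l)$ be the average posterior
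entropies of the type of a node and of the color of a port. The number of nodes of
type $x$ is $jK\pi(x)+O(L)$. So, by Bayes' rule, a pointer to a uniform node of type
$x$ carries information about $X$ equal, up to $o(1)$ as $j\to\infty$, to the
expectation of minus the logarithm of the posterior probability of $x$ at that node.
The average over $x\sim\pi$ is $H_V+o(1)$. The same holds for ports. Pointers are
independent given $X$, so each is less informative when more have been seen. Thus
\[
F_j(l)-F_j(l+1)\ge\tfrac{Kd}2H_E(j,l+1)-o(1).
\]

Build model $j+1$ from model $j$ by adding $K$ nodes with type counts $K\pi$. Group
their ports into fixed pairs of colors $c,\bar c$, and insert these pairs into the
links indicated by batch $l+1$. To make the insertions and the first $l$ batches
exactly uniform, this rule has to be modified with probability $O(1/j)$ only. So
$O_{j,l+1}$ can be recovered from $O_{j+1,l}$ and the list of new nodes, up to
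conditional entropy $O(\log j/j)$. In model $j+1$, that list is a uniform list of
distinct nodes of the prescribed types, so it carries information at most
$KH_V(j+1,l)+o(1)$. Therefore
\[
F_{j+1}(l)\le F_j(l+1)+KH_V(j+1,l)+o(1).
\]
Combine the two inequalities, sum over $j$, and average over $0\le l<L$. We obtain
\[
\limsup_j\frac{H(X|G)}n\le
\limsup_j\max_{l\le L}\big(H_V(j,l)-\tfrac d2H_E(j,l)\big)+O(1/L).
\]

\emph{Step 2: The limit is a fixed point.} Let $L\to\infty$, with $j$ growing fast
enough, and with $j$ and $l$ chosen to approach the right-hand side. For a stub $g$,
let $\eta_g$ be the posterior of the color of its partner. Let $p_O$ be the
empirical law of the $\eta_g$. Its barycenter tends to $\rho$, so along a
subsequence $p_O$ converges in distribution to a random channel $p$.

Let $e(b)$ be the average posterior entropy of a stub when $b$ stubs are revealed.
The conditional mutual information between the colors of one uniform stub and of
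$i$ others is $e(b)-e(b+i)$. Its average over $b$ is $O(i/L)$. So the joint
posterior of any fixed number of uniform stubs is asymptotically a product.

Draw $x\sim\pi$, choose uniform stubs $g_i$ of colors $c_i(x)$, and merge them into
a new node of type $x$. This increases $u_x$ by one, and whp it avoids the revealed
stubs. So the result is within $o(1)$, in total variation, of the model with a
uniform node singled out. Relative to independent uniform stubs, the choice of the
$g_i$ has likelihood
\[
(1+o(1))\prod_i\frac{\mathbf 1\{g_i\text{ has color }c_i(x)\}}{\rho(c_i(x))}.
\]
By the product property, $x$ is asymptotically observed through its mark and $d$
independent uses of $p_O$. Hence $H_V\to\E H(x|a,Y_1,\dots,Y_d)$ and
$H_E\to\E J(\sT p,p)$, where $\E$ averages over $p$.

Now do the same with only $d-1$ stubs, and link the remaining, uniformly chosen,
port of the new node to a new stub. This increases $u_x$ and one $u_c$ by one. The
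result is within $o(1)$ of the model with a uniform stub singled out. Given $O$,
the posterior at the new stub has asymptotically the law $\sT p_O$. By the product
property, the posterior at a uniform old stub changes by $o(1)$, and so does $p_O$.
Hence
\[
\E\Big[\Phi(p)\int\psi\,{\rm d}p\Big]=\E\Big[\Phi(p)\int\psi\,{\rm d}\sT p\Big]
\]
for all continuous $\Phi$ and $\psi$. So $p=\sT p$ almost surely, and
$H_V-\frac d2H_E\to\E B(p)\le B^*(\pi)$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Theorem \ref{thm:hom}}
\label{sec:final}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\sN([q])\ne[q]$, then irreducibility forces $\sN^q([q])=\emptyset$. Some finite
tree formula is then unsatisfiable. It appears whp at every positive density, and
we take $\as=0$. Otherwise put
\[
\as=\min\big(1/\varrho,\ \sup\{\alpha:\phi(\alpha)>-\infty\}\big).
\]
Since $Z\le Z^\beta$, Theorem \ref{thm:soft} and Azuma's inequality show that whp
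$Z\le e^{n\phi_1}$, for any real $\phi_1>\phi(\alpha)$. A positive $Z$ is at least
$e^{-O(n)}$. So $\phi(\alpha)=-\infty$ implies that whp $Z=0$. With Lemma
\ref{lem:super}, this proves (a).

For $\alpha<\as$, the first claim of (b) follows from Theorem \ref{thm:hard}. By the
method of moments, the numbers of bad cycles of lengths $\ell=1,2,\dots$ converge to
independent Poisson variables with means $(\alpha k(k-1))^\ell p_\ell/(2\ell)$. These
means also bound the expectations for finite $n$, and they are summable because
$\alpha\varrho<1$. This gives the formula in (b). For (c), combine the upper bound
above with Theorem \ref{thm:hard}, letting $\alpha'$ decrease to $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hom}]
Rescale the weights to be at most one. Let $H_1,\dots,H_l$ be the components of $H$
that contain an edge. If there is none, the limit is $-\infty$. Each $H_i$ is a
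single looped vertex, for which $\hom$ is explicit, or defines an irreducible
ensemble with $k=2$. The graph $G=G(n,\alpha)$ is the graph of the formula,
conditioned on having no loop or repeated edge. This event has probability bounded
away from zero, so statements that hold whp carry over. We exclude $\alpha=1/2$, the
thresholds of the $H_i$, and the discontinuities of their functions $\phi$.

We use standard facts on sparse random graphs \cite{JLR}. Whp $G$ consists of trees,
of unicyclic components whose total size is bounded in probability, and, if
$\alpha>1/2$, of a giant component $C$. The densities of the tree components
converge, with uniformly negligible tails. So
$\frac1n\sum_T\log\hom(T,H')$, summed over tree components $T$, converges in
probability, both for $H'=H$ and for $H'=H_i$. Given a giant component of typical
size, the rest of $G$ is a forest with probability bounded away from zero.

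On the event that the rest is a forest, divide $\hom(G,H_i)$ by the contribution of
the trees and apply Theorem \ref{thm:main}. We obtain $\phi_i\in[-\infty,\infty)$
such that whp $\frac1n\log\hom(C,H_i)=\phi_i+o(1)$ if every cycle of $C$ maps to
$H_i$, while $\hom(C,H_i)=0$ otherwise. This statement concerns $C$ alone, so it
also holds whp without the restriction to forests.

Finally, $\hom(C,H)=\sum_i\hom(C,H_i)$, and $\hom(\cdot,H)$ is multiplicative over
components. The unicyclic components contribute $e^{o(n)}$ if all their cycles map
to $H$, and zero otherwise. A cycle maps to $H_i$ exactly when its length is even or
at least that of the shortest odd cycle of $H_i$, loops included. So, up to $o(1)$,
$\frac1n\log\hom(G,H)$ is a function of the lengths of the shortest odd cycles inside
and outside $C$, and this function takes at most $l$ finite values. The two lengths
converge jointly in distribution, by the Poisson limit for short cycles.
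\end{proof}

\end{document}
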